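\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Relationship between Reset Factor and Attainable Loss of Stochastic Gradient Descent using Armijo Line Search:\\ Critical Values at $e$ and $e^2$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
In practice, stochastic gradient descent (SGD) with an Armijo line search starts each search from the previous learning rate multiplied by $\gamma^{b/n}$, where $b$ is the batch size and $n$ is the number of training examples. The reset factor $\gamma$, commonly $2$, does not appear in the standard convergence bounds. We show that, without interpolation, it determines the loss that the method can attain. Its critical value is $e_n=(1-1/n)^{-n}\approx e$, independently of the batch size. For $\gamma<e_n$, the method reaches a constant multiple of the optimal loss on every smooth convex problem, and on a class of nonconvex problems, even if the learning rate has no upper limit. Previous bounds instead contain the ratio $\kappa$ of the largest to the smallest learning rate. We prove upper and lower bounds showing that the worst-case multiple is $\Theta(\log\kappa)$ at $\gamma=e_n$ and $\Theta(\kappa^{1-\log e_n/\log\gamma})$ above it. Finally, we find a second critical value. Without an upper limit on the learning rate, the iterates on a convex coercive problem cannot escape to infinity if $\gamma<e_n^2$, but can if $\gamma>e_n^2$.

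\section{Introduction}
\subsection{Background}
Let $f=\frac1n\sum_{i=1}^n f_i$ be an empirical risk. \citet{vaswani2019} proposed choosing the learning rate $\alpha_k$ of SGD by backtracking until the current mini-batch loss satisfies the Armijo condition. Their main analysis restarts each search from a fixed maximum $\oa$. Their experiments start it from
\begin{align}\label{reset}
\gamma^{b/n}\alpha_{k-1},
\end{align}
so that the learning rate can grow by a factor $\gamma$ per epoch. We call $\gamma$ the {\em reset factor}. The rule goes back to \citet{schmidt2017}, and \citet{loizou2021} use it with $\gamma=2$ to smooth the stochastic Polyak step size.

\citet{tsukada2023} include (\ref{reset}) in the algorithm that they analyze and set $\gamma=2$ in their experiments. For nonconvex losses with bounded gradient variance and a small $\oa$, they bound the expected squared gradient norm of the best of $K$ iterates by $C_1/K+C_2/b$ and derive a critical batch size from this bound. The constants depend on the range $[\ua,\oa]$ of the learning rates, but not on $\gamma$.

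The same is true of the bounds that need neither bounded variance nor a small $\oa$. Normalize $\inf f_i=0$, and let $f^\star=\min f$ and $\kappa=\oa/\ua$. Interpolation means $f^\star=0$. For convex losses, the averaged iterate satisfies
\begin{align}\label{known}
\E f(\bar{\bt}_K)\le O(1/K)+O(\kappa)f^\star.
\end{align}
See \citet[Theorem 3.4]{loizou2021} for Polyak steps and \citet{zhang2026} for Polyak and Armijo-type steps with or without momentum. The factor $\kappa$ reflects the correlation between the learning rate and the batch, which biases the method \citep{orvieto2022}. Known remedies make the learning rate nonincreasing \citep{vaswani2020,orvieto2022,jiang2023}. For nonconvex problems with bounded variance, \citet{wang2025} keep it nonincreasing between infrequent restarts and use large batches. Their argument controls the bias by how often the learning rate changes, and is the closest in spirit to ours.

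\subsection{Motivation}
A line search is useful mainly when $\kappa$ is large, and (\ref{known}) then says little. The difficulty is that an example with high curvature shortens exactly those steps in which it is sampled. The method may therefore almost ignore it. Under (\ref{reset}), that example also shortens the following steps, which partly restores its relative weight. We ask: {\em how fast may the learning rate recover before the method starts to ignore training examples, and does the answer depend on the batch size?} To our knowledge, this question has not been studied.

A heuristic suggests the answer. The waiting time for a given example, measured in epochs, is approximately a standard exponential variable $E$. During that time, the learning rate can grow by $\gamma^E$. Exponential growth over an exponential time has a power-law distribution \citep{reed2002}, and $\E[\gamma^E]$ is finite exactly when $\gamma<e$. We prove that this calculation describes the worst case of the algorithm.

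\subsection{Contribution}
Put
\begin{align*}
e_n:=\left(1-\frac1n\right)^{-n}\in(e,4],\qquad \beta:=\frac{\log e_n}{\log\gamma}.
\end{align*}
Our bounds involve one quantity $\Gamma(\kappa)$, defined in (\ref{Gamma}), which is comparable to $1+\int_1^\kappa s^{-\beta}\mathrm{d}s$. Table \ref{table:1} summarizes them.

\subsubsection{Convergence analysis of SGD with the reset rule}
For arbitrary smooth nonconvex losses, the least-weighted example receives on average a fraction at least $1/\Gamma(\kappa)$ of its nominal weight (Theorem \ref{thm:1}). For convex losses and Armijo constant $c>\frac12$, it follows that the method reaches
\begin{align}\label{main}
f(\bt_k)\le\frac{2c}{2c-1}\Gamma(\kappa)f^\star+\epsilon
\end{align}
in $O(1/\epsilon)$ expected steps (Theorem \ref{thm:2}). Analogous bounds hold for least squares with any $c\in(0,1)$ and for a class of nonconvex losses. For example, if $\gamma=2$, $n=50000$, and $b=32$, then $\Gamma(\kappa)<3.27$ for all $\kappa$, including $\kappa=\infty$. Unlike (\ref{known}), this result concerns the first iterate that reaches a target, not the averaged iterate.

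\subsubsection{Critical reset factor for the attainable loss}
We construct strongly convex quadratic problems on which every iterate, and every average of iterates, has loss at least a constant times $\Gamma(\kappa/b)f^\star$ for exponentially many steps (Theorem \ref{thm:3}). Thus a loss guarantee independent of $\kappa$ holds in polynomial time if and only if $\gamma<e_n$ (Corollary \ref{cor:1}).

\subsubsection{Critical reset factor for divergence}
Let $\oa=\infty$. For $\gamma<e_n^2$, the iterates on every smooth convex coercive problem return to a bounded set infinitely often. For $\gamma>e_n^2$, we give a two-dimensional problem of this kind on which $f(\bt_k)\to\infty$ with probability arbitrarily close to one (Theorem \ref{thm:4}).

\begin{table}[ht]
\centering
\caption{Worst-case behavior on smooth convex problems for $c>\frac12$. The ratio $r^\star$ of attainable to optimal loss is defined in Section \ref{sec:3.3}. Its orders are as $\kappa\to\infty$, with $b<n$ and the other parameters fixed. The divergence example uses $b=1$ and a backtracking factor $\delta>\frac12$.}
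\label{table:1}
\begin{tabular}{lll}
\toprule
Reset factor & Attainable ratio $r^\star$ & Escape to infinity if $\oa=\infty$\\
\midrule
$1<\gamma<e_n$ & $\Theta(1)$ & Impossible\\
$\gamma=e_n$ & $\Theta(\log\kappa)$ & Impossible\\
$e_n<\gamma<e_n^2$ & $\Theta(\kappa^{1-\beta})$ & Impossible\\
$\gamma>e_n^2$ & $\Theta(\kappa^{1-\beta})$ & Possible\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Preliminaries}
\subsection{Definitions and problem}
We write $[n]=\{1,\ldots,n\}$, $x_+=\max\{x,0\}$, and $\log_+x=(\log x)_+$. A function is $L$--smooth if its gradient is $L$--Lipschitz, and coercive if it tends to infinity as $\|\bt\|\to\infty$. Adding constants to the losses does not affect the algorithm, so we normalize their infima.

\begin{prob}\label{prob:1}
Let $n\ge2$, and let $f_i\colon\R^d\to\R$ be $L_i$--smooth with $\inf f_i=0$ for $i\in[n]$. Minimize $f=\frac1n\sum_i f_i$, which is assumed to have a minimizer $\bt^\star$ with value $f^\star$.
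\end{prob}

Let $L=\max_iL_i$ and $\bar L=\frac1n\sum_iL_i$. Fix $b\in[n]$. The batches $B_0,B_1,\ldots$ are independent, and each consists of $b$ independent uniform draws from $[n]$. If $i$ occurs $N_{k,i}$ times in $B_k$, we set
\begin{align*}
f_{B_k}=\frac1b\sum_iN_{k,i}f_i,\qquad L_{B_k}=\frac1b\sum_iN_{k,i}L_i.
\end{align*}
We write $\E_k$ for expectation given $B_0,\ldots,B_{k-1}$.

\subsection{Stochastic gradient descent using Armijo line search}
The Armijo condition for a batch $B$ at $\bt$ is
\begin{align}\label{armijo}
f_B(\bt-\alpha\nabla f_B(\bt))\le f_B(\bt)-c\alpha\|\nabla f_B(\bt)\|^2.
\end{align}

\begin{algo}\label{algo:1}
Choose $c,\delta\in(0,1)$, $\gamma>1$, $\oa\in(0,\infty]$, a point $\bt_0$, and a finite first trial rate $t_0\le\oa$. Put $\rho=\gamma^{b/n}$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Let $\alpha_k$ be the first of $t_k,\delta t_k,\delta^2t_k,\ldots$ satisfying (\ref{armijo}) for $B_k$ at $\bt_k$.
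\item Set $\bt_{k+1}=\bt_k-\alpha_k\nabla f_{B_k}(\bt_k)$ and $t_{k+1}=\min\{\rho\alpha_k,\oa\}$.
\end{enumerate}
\end{algo}

As in \citet{vaswani2019}, the rate $t_k$ itself is tested first. (The pseudocode of \citet{tsukada2023}, read literally, multiplies it by $\delta$ beforehand, which would replace $\rho$ by $\delta\rho$.)

Put $\ua=2\delta(1-c)/L$ and $\kappa=\oa/\ua$. We assume throughout that $t_0\ge\ua$, which can always be arranged by enlarging $L$. By the descent lemma, every $\alpha\le2(1-c)/L_{B_k}$ passes the test. This gives the standard bound
\begin{align}\label{lower}
\alpha_k\ge\min\left\{t_k,\frac{2\delta(1-c)}{L_{B_k}}\right\}\ge\ua.
\end{align}

A given example is absent from a batch with probability
\begin{align*}
p:=\left(1-\frac1n\right)^b=e_n^{-b/n}=\rho^{-\beta}.
\end{align*}
For $\kappa\in[1,\infty]$, define
\begin{align}\label{Gamma}
\Gamma(\kappa):=\frac bn\sum_{j=1}^\infty p^{j-1}\min\{\rho^j,\kappa\}.
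\end{align}
Since $p\rho=(\gamma/e_n)^{b/n}$, whether $\Gamma(\infty)$ is finite does not depend on $b$. The next lemma is proved in Appendix \ref{a1}.

\begin{lemma}\label{lem:1}
Let $I(\kappa)=1+\int_1^\kappa s^{-\beta}\mathrm{d}s$. Then $I(\kappa)\le\Gamma(\kappa)\le2\rho I(\kappa)$. If $\gamma<e_n$, then
\begin{align*}
\frac1{\log(e_n/\gamma)}\le\Gamma(\infty)\le\gamma^{b/n}\left(\frac1{\log(e_n/\gamma)}+\frac bn\right).
\end{align*}
\end{lemma}

\subsection{Assumption for bounds on the loss}
\begin{assumption}\label{assum:1}
There are $\lambda_1,\lambda_2>0$ such that, whenever $\alpha>0$ satisfies (\ref{armijo}),
\begin{align*}
\|\bt-\alpha\nabla f_B(\bt)-\bt^\star\|^2\le\|\bt-\bt^\star\|^2-\alpha\left(\lambda_1f_B(\bt)-\lambda_2f_B(\bt^\star)\right).
\end{align*}
We write $\Lambda=\lambda_2/\lambda_1$.
\end{assumption}

Standard calculations, included in Appendix \ref{a1}, verify the assumption in the following cases.

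\begin{lemma}\label{lem:2}
Assumption \ref{assum:1} holds in each of these settings.
\begin{enumerate}
\item[{\em(i)}] {\em[Convex losses]} Each $f_i$ is convex and $c>\frac12$. Then $\lambda_1=2-1/c$ and $\lambda_2=2$.
\item[{\em(ii)}] {\em[Least squares]} Each $f_i$ is a convex quadratic and $c\in(0,1)$. Then $\lambda_1=2c$ and $\lambda_2=2/c$.
\item[{\em(iii)}] {\em[Nonconvex losses]} There are $a_1>1/(2c)$ and $a_2>0$ such that $\langle\nabla f_i(\bt),\bt-\bt^\star\rangle\ge a_1f_i(\bt)-a_2f_i(\bt^\star)$ for all $i$ and $\bt$. Then $\lambda_1=2a_1-1/c$ and $\lambda_2=2a_2$.
\end{enumerate}
\end{lemma}

Condition (iii) is a version, with a fixed reference point, of the condition proposed for neural networks by \citet{islamov2024}.

\section{Analysis of SGD using Armijo Line Search with the Reset Rule}
\subsection{Weights of the training examples}
Define
\begin{align*}
w_{k,i}:=\frac nb\E_k[\alpha_kN_{k,i}]\le t_k,\qquad w_k:=\min_iw_{k,i}.
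\end{align*}
The expected update is $-\frac1n\sum_iw_{k,i}\nabla f_i(\bt_k)$, so $w_{k,i}$ is the weight given to example $i$. If no batch causes backtracking, all weights equal $t_k$. At a single step, (\ref{lower}) guarantees only $w_k\ge t_k/\kappa$. Over many steps, the reset rule replaces $\kappa$ by $\Gamma(\kappa)$, even though the least-weighted example may change at every step. The proof is in Appendix \ref{a2}.

\begin{theorem}[Weight of the least-weighted example]\label{thm:1}
Apply Algorithm \ref{algo:1} to Problem \ref{prob:1}, and suppose that $\Gamma(\kappa)<\infty$. For every bounded stopping time $\tau$,
\begin{align*}
\E\sum_{k<\tau}t_k\le\Gamma(\kappa)\left(\E\sum_{k<\tau}w_k+\frac{nt_0}b\right).
\end{align*}
\end{theorem}

The theorem needs no convexity, variance bound, or interpolation. The term $nt_0/b$ is the total length of one epoch at the initial rate.

\subsection{Steps needed to reach a target loss}
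Let $\tau_M=\inf\{k\colon f(\bt_k)\le M\}$. The next theorem is proved in Appendix \ref{a3}.

\begin{theorem}[Upper bound on the attainable loss]\label{thm:2}
Suppose that Assumption \ref{assum:1} holds and that $\Gamma=\Gamma(\kappa)<\infty$. For $\epsilon>0$, put
\begin{align*}
M=\Lambda\Gamma f^\star+\epsilon,\qquad
S=\frac\Gamma\epsilon\left(\frac{\|\bt_0-\bt^\star\|^2}{\lambda_1}+\frac{Mnt_0}b\right).
\end{align*}
\begin{enumerate}
\item[{\em(i)}] {\em[Steps needed]} We have $\E\tau_M\le S/\ua$. Moreover, $\liminf_kf(\bt_k)\le\Lambda\Gamma f^\star$ almost surely.
\item[{\em(ii)}] {\em[Dependence on batch size]} Let
\begin{align*}
\mathcal L=2\bar L+\frac Lb\log\left(e+\frac2{\log\rho}\right),\qquad
\tilde\alpha=\min\left\{\oa,\frac{2\delta(1-c)}{\mathcal L}\right\}.
\end{align*}
Then
\begin{align*}
\E\tau_M\le\frac{2\rho S}{\tilde\alpha}+\frac{2\log_+(\tilde\alpha/t_0)}{\log\rho}.
\end{align*}
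\end{enumerate}
\end{theorem}

For $\gamma<e_n$, the level $\Lambda\Gamma f^\star$ is bounded independently of $\oa$ and $L$. For fixed $\gamma$ and $\oa=\infty$, the term of (ii) that involves the initial distance is of order $(\bar L+L\log n/b)\|\bt_0-\bt^\star\|^2/\epsilon$. Hence the mean smoothness constant, used by \citet{tsukada2023}, governs this term once $b$ is of order $L\log n/\bar L$.

\subsection{Critical reset factor for the attainable loss}\label{sec:3.3}
We now show that the factor $\Gamma$ is a property of the algorithm and not only of its analysis. The proof is in Appendix \ref{a4}.

\begin{theorem}[Lower bound on the attainable loss]\label{thm:3}
Fix $c\in(\frac12,1)$, $\delta\in(0,1)$, $\gamma\ge2$, $b<n$, $L>0$, and $\kappa\in[b,\infty)$. There is $a>0$ with the following property. For every sufficiently large $D$, there are strongly convex quadratic losses on $\R^n$ as in Problem \ref{prob:1} and a point $\bt_0$ such that $\|\bt_0-\bt^\star\|\le2D$, $f^\star=\Theta(D)$, and, for any $t_0\in[\ua,\oa]$, with probability at least $1-e^{-aD}$,
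\begin{align*}
f(\bt)\ge\frac{\delta(1-c)}{3200}\,\Gamma(\kappa/b)f^\star
\quad\text{for all }\bt\in\operatorname{conv}\{\bt_k\colon k\le e^{aD}\}.
\end{align*}
\end{theorem}

On these problems, Theorem \ref{thm:2} gives the loss $2\Lambda\Gamma(\kappa)f^\star$ in $O(D)$ expected steps.

To combine the two bounds, fix $n,b,c,\delta,\gamma$ and a finite $\kappa$. Define the {\em attainable ratio} $r^\star$ as the infimum of those $r$ for which $\E\tau_{rf^\star}$ is bounded by one polynomial in $L\|\bt_0-\bt^\star\|^2/f^\star$ over all initializations and all instances with convex losses and $f^\star>0$. Clearly $r^\star\ge1$. For $c>\frac12$, $b<n$, $\gamma\ge2$, and $\kappa\ge b$, the theorems give
\begin{align*}
\frac{\delta(1-c)}{3200}\,\Gamma(\kappa/b)\le r^\star\le\frac{2c}{2c-1}\,\Gamma(\kappa).
\end{align*}
For $\gamma<2$, the upper bound remains valid and $\Gamma(\infty)<9$. Lemma \ref{lem:1} therefore yields the following result.

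\begin{corollary}[Critical reset factor]\label{cor:1}
Let $c>\frac12$ and $b<n$. As $\kappa\to\infty$,
\begin{align*}
r^\star=\begin{cases}
\Theta(1)&\text{if }\gamma<e_n,\\
\Theta(\log\kappa)&\text{if }\gamma=e_n,\\
\Theta(\kappa^{1-\log e_n/\log\gamma})&\text{if }\gamma>e_n.
\end{cases}
\end{align*}
For $\gamma<e_n$, we have $\sup_\kappa r^\star=\Theta(1/\log(e_n/\gamma))$, with constants depending only on $c$ and $\delta$.
\end{corollary}

This also explains the exponent $b/n$ in (\ref{reset}). Suppose that the growth factor $\rho$ per step is chosen without regard to the batch size. The condition $\gamma<e_n$ then becomes
\begin{align*}
b>\frac{\log\rho}{\log(n/(n-1))}\approx n\log\rho.
\end{align*}
For instance, growth by $1\%$ per step gives a guarantee independent of $\kappa$ only if a batch contains about $1\%$ of the data or more.

\subsection{Critical reset factor for divergence}
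For $\gamma\ge e_n$ and $\oa=\infty$, Theorem \ref{thm:2} gives no information. The method nevertheless remains stable, in a weaker sense, up to a second critical value. The proof is in Appendix \ref{a5}.

\begin{theorem}[Recurrence and divergence]\label{thm:4}
Let $\oa=\infty$ and $c\in(\frac12,1)$.
\begin{enumerate}
\item[{\em(i)}] {\em[Recurrence]} Let $\gamma<e_n^2$. If each $f_i$ is convex and $f$ is coercive, then, for every $b$ and $\delta$, there is a bounded set that $(\bt_k)$ almost surely visits infinitely often.
\item[{\em(ii)}] {\em[Divergence]} Let $\gamma>e_n^2$, $b=1$, and $\delta>\frac12$. There is an instance of Problem \ref{prob:1} on $\R^2$, with each $f_i$ convex and $f$ coercive, for which suitable initializations give $f(\bt_k)\to\infty$ with probability arbitrarily close to one.
\end{enumerate}
\end{theorem}

For convex losses, Theorems \ref{thm:1}, \ref{thm:2}(i), and \ref{thm:4}(i) use the line search only through the inequalities $\ua\le\alpha_k\le t_k$ and $c\alpha_k\|\nabla f_{B_k}(\bt_k)\|^2\le f_{B_k}(\bt_k)$. They therefore also hold, with $\ua=1/(2cL)$, for the smoothed Polyak step
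\begin{align*}
\alpha_k=\min\left\{t_k,\frac{f_{B_k}(\bt_k)}{c\|\nabla f_{B_k}(\bt_k)\|^2}\right\}
\end{align*}
used in the experiments of \citet{loizou2021}.

\section{Conclusion}
The reset factor limits how much weight a stochastic line search can remove from a training example. Below $e_n$, and in particular at $\gamma=2$, the method attains a constant multiple of the optimal loss on convex problems, for every batch size and without an upper limit on the learning rate. From $e_n$ onward, the multiple grows with $\kappa$ at the rates in Corollary \ref{cor:1}. Above $e_n^2$, the method can diverge.

Our lower bounds require $c>\frac12$, and for $\gamma\ge e_n$ they leave a gap in the dependence on $b$. We have not settled divergence at $\gamma=e_n^2$, or above it when $b\ge2$ or $\delta\le\frac12$. All results assume sampling with replacement.

\begin{thebibliography}{99}
\bibitem[Islamov et al.(2024)]{islamov2024}
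R. Islamov, N. Ajroldi, A. Orvieto, and A. Lucchi. Loss landscape characterization of neural networks without over-parametrization. NeurIPS, 2024.
\bibitem[Jiang and Stich(2023)]{jiang2023}
X. Jiang and S. U. Stich. Adaptive SGD with Polyak stepsize and line-search: Robust convergence and variance reduction. arXiv:2308.06058, 2023.
\bibitem[Lamperti(1960)]{lamperti1960}
J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. {\em J. Math. Anal. Appl.}, 1:314--330, 1960.
\bibitem[Loizou et al.(2021)]{loizou2021}
N. Loizou, S. Vaswani, I. Laradji, and S. Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. AISTATS, 2021.
\bibitem[Orvieto et al.(2022)]{orvieto2022}
A. Orvieto, S. Lacoste-Julien, and N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. arXiv:2205.04583, 2022.
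\bibitem[Reed and Hughes(2002)]{reed2002}
W. J. Reed and B. D. Hughes. From gene families and genera to incomes and internet file sizes: Why power laws are so common in nature. {\em Phys. Rev. E}, 66:067103, 2002.
\bibitem[Schmidt et al.(2017)]{schmidt2017}
M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. {\em Math. Program.}, 162:83--112, 2017.
\bibitem[Tsukada and Iiduka(2023)]{tsukada2023}
Y. Tsukada and H. Iiduka. Relationship between batch size and number of steps needed for nonconvex optimization of stochastic gradient descent using Armijo line search. arXiv:2307.13831, 2023.
\bibitem[Vaswani et al.(2019)]{vaswani2019}
S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, and S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. NeurIPS, 2019.
\bibitem[Vaswani et al.(2020)]{vaswani2020}
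S. Vaswani, I. Laradji, F. Kunstner, S. Y. Meng, M. Schmidt, and S. Lacoste-Julien. Adaptive gradient methods converge faster with over-parameterization (but you should do a line-search). arXiv:2006.06835, 2020.
\bibitem[Wang et al.(2025)]{wang2025}
Q. Wang, U. V. Shanbhag, and Y. Xie. A stochastic linesearch method (SLAM) for minimizing expectation residuals. arXiv:2512.14979, 2025.
\bibitem[Zhang et al.(2026)]{zhang2026}
J. Zhang, Q. Shi, and Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proofs of Lemmas \ref{lem:1} and \ref{lem:2}}\label{a1}
{\em Lemma \ref{lem:1}.} Put $x=b/n\le1$, and let $E$ be exponential with rate $\log e_n$. The variable $J=\lceil E/x\rceil$ satisfies $\mathrm P(J=j)=(1-p)p^{j-1}$. Hence
\begin{align*}
\Gamma(\kappa)=\frac x{1-p}\E\min\{\rho^J,\kappa\}.
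\end{align*}
We have $x/2\le1-e^{-x}\le1-p\le x$ and $\gamma^E\le\rho^J\le\rho\gamma^E$. Also, $\mathrm P(\gamma^E>s)=s^{-\beta}$ for $s\ge1$, so $\E\min\{\gamma^E,\kappa\}=I(\kappa)$. This proves the first claim.

If $\ell=\log(e_n/\gamma)>0$, then $\Gamma(\infty)=x\rho/(1-e^{-x\ell})$. The second claim follows from $1\le y/(1-e^{-y})\le1+y$ for $y>0$. \qed

\medskip\noindent
{\em Lemma \ref{lem:2}.} Let $\bm g=\nabla f_B(\bt)$. The squared distance to $\bt^\star$ changes by
\begin{align}\label{change}
\alpha\left(-2\langle\bm g,\bt-\bt^\star\rangle+\alpha\|\bm g\|^2\right).
\end{align}
Since $f_B\ge0$, condition (\ref{armijo}) gives $\alpha\|\bm g\|^2\le f_B(\bt)/c$. This proves (iii), and (i) is the case $a_1=a_2=1$.

For (ii), write $f_B(\bt)=\frac12\|\bm r\|^2$ with $\bm r=A\bt-\bm y$, and let $\bm r^\star=A\bt^\star-\bm y$. Condition (\ref{armijo}) reads $\alpha\|A\bm g\|^2\le2(1-c)\|\bm g\|^2$. Since $\|\bm g\|^4=\langle\bm r,A\bm g\rangle^2\le\|\bm r\|^2\|A\bm g\|^2$, we obtain $\alpha\|\bm g\|^2\le2(1-c)\|\bm r\|^2$. The bracket in (\ref{change}) is therefore at most
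\begin{align*}
-2c\|\bm r\|^2+2\langle\bm r,\bm r^\star\rangle\le-c\|\bm r\|^2+\frac1c\|\bm r^\star\|^2,
\end{align*}
which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:1}}\label{a2}
Write $\Gamma=\Gamma(\kappa)$ and define the nondecreasing function
\begin{align*}
\Phi(t)=\sum_{j=0}^\infty p^j\min\{\rho^jt,\oa\}.
\end{align*}
It satisfies
\begin{align}\label{Phi}
\Phi(t)=t+p\Phi(\rho t)\quad(t\le\oa),\qquad
\Phi(\rho\alpha)\le\frac nb\Gamma\alpha\quad(\alpha\ge\ua),
\end{align}
where the inequality uses $\oa\le\kappa\alpha$.

Before $B_k$ is drawn, choose $i_k$ with $w_{k,i_k}=w_k$. With conditional probability $p$, this index is absent from $B_k$, and we use $\Phi(t_{k+1})\le\Phi(\rho t_k)$. If it is present, then
\begin{align*}
\Phi(t_{k+1})\le\Phi(\rho\alpha_k)\le\frac nb\Gamma\alpha_kN_{k,i_k}.
\end{align*}
Together with (\ref{Phi}), these bounds give
\begin{align*}
\E_k\Phi(t_{k+1})\le p\Phi(\rho t_k)+\Gamma w_k=\Phi(t_k)-t_k+\Gamma w_k.
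\end{align*}
Multiply by $\one[k<\tau]$, which is determined by $B_0,\ldots,B_{k-1}$, take expectations, and sum over $k$. The theorem follows from $\Phi(t_\tau)\ge0$ and $\Phi(t_0)\le\Phi(\rho t_0)\le n\Gamma t_0/b$. \qed

\subsection{Proof of Theorem \ref{thm:2}}\label{a3}
Fix $K$, and put $\tau=\min\{\tau_M,K\}$ and $T=\E\sum_{k<\tau}t_k<\infty$.

(i) Since the losses are nonnegative, on $\{k<\tau\}$ we have
\begin{align*}
\E_k[\alpha_kf_{B_k}(\bt_k)]=\frac1n\sum_iw_{k,i}f_i(\bt_k)\ge Mw_k,\qquad
\E_k[\alpha_kf_{B_k}(\bt^\star)]\le t_kf^\star.
\end{align*}
Summing the inequality in Assumption \ref{assum:1} gives
\begin{align*}
\lambda_1M\,\E\sum_{k<\tau}w_k\le\|\bt_0-\bt^\star\|^2+\lambda_2f^\star T.
\end{align*}
Theorem \ref{thm:1} now yields
\begin{align*}
MT\le\Gamma\left(\frac{\|\bt_0-\bt^\star\|^2}{\lambda_1}+\Lambda f^\star T+\frac{Mnt_0}b\right),
\end{align*}
that is, $T\le S$. Since $t_k\ge\ua$, letting $K\to\infty$ proves $\E\tau_M\le S/\ua$. The same argument applies conditionally from any state $(\bt_k,t_k)$. Thus $\{f\le M\}$ is almost surely visited infinitely often. Letting $\epsilon\downarrow0$ along a sequence proves the second claim.

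(ii) Put $y_k=\log_+(\tilde\alpha/t_k)$ and $z_k=\log_+(L_{B_k}/\mathcal L)$. By (\ref{lower}), $\log_+(\tilde\alpha/\alpha_k)\le y_k+z_k$. Since $\tilde\alpha\le\oa$,
\begin{align}\label{y}
y_{k+1}\le(y_k+z_k-\log\rho)_+\le y_k+z_k-\one[y_k\ge\log\rho]\log\rho.
\end{align}
The variable $Z=bL_{B_k}/L$ is a sum of $b$ independent variables in $[0,1]$. From $e^x\le1+2x$ on $[0,1]$, we obtain $\E_ke^Z\le\exp(2b\bar L/L)$. With $m=b\mathcal L/L\ge1$, we have $z_k\le(Z-m)_+\le e^{Z-m}$. Hence $\E_kz_k\le\frac12\log\rho$.

Summing (\ref{y}) over $k<\tau$ gives
\begin{align*}
\E\,\#\{k<\tau\colon y_k<\log\rho\}\ge\frac12\E\tau-\frac{y_0}{\log\rho}.
\end{align*}
Every step counted on the left has $t_k>\tilde\alpha/\rho$. The left side is therefore at most $\rho T/\tilde\alpha\le\rho S/\tilde\alpha$. Let $K\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:3}}\label{a4}
In the construction, example $1$ pulls a coordinate $v$ toward $0$, and the other examples push it toward $D$. The remaining coordinates force a short step on almost every batch containing example $1$.

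\paragraph{Step 1: The instance.}
Put
\begin{align*}
\Gamma'=\Gamma(\kappa/b),\qquad G=\frac{n\delta(1-c)\Gamma'}{100},\qquad \bar G=\max\{G,1\},\qquad\mu=\frac L\kappa\le\frac Lb.
\end{align*}
Write $\bt=(\bm u,v)$ with $\bm u=(u_2,\ldots,u_n)$, and let $\bm e_i$ be the unit vector of coordinate $u_i$. Define
\begin{align*}
f_1=\frac L2\|\bm u\|^2+\frac G{2D}v^2,\qquad
f_i=\frac\mu2\|\bm u-U\bm e_i\|^2+\frac1{2D}(v-D)^2\quad(i\ge2),
\end{align*}
and take $\bt_0=(\bm0,D)$. We choose first an integer $m$ in Step 3, independently of $U$ and $D$, then $U$ in Step 2, and finally $D\ge\max\{\bar G/\mu,\mu U^2,U\}$.

We can take $L_1=L$ and $L_i=\mu$ for $i\ge2$. The minimizer has $\|\bm u^\star\|\le U$ and $v^\star\in[0,D]$, so $\|\bt_0-\bt^\star\|\le2D$. Minimizing the terms in $v$ alone, and evaluating $f$ at the origin, gives
\begin{align}\label{fstar}
\frac{G(n-1)}{2n(G+n-1)}D\le f^\star\le D.
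\end{align}

Write $N_k=N_{k,1}$. If $N_k=0$, then $L_{B_k}=\mu$, and (\ref{lower}) gives $\alpha_k=t_k$. Otherwise,
\begin{align}\label{LB}
\frac{N_kL}b\le L_{B_k}\le\frac{2N_kL}b.
\end{align}
The two parts of the batch gradient are
\begin{align*}
\bm g_k=L_{B_k}\bm u_k-\frac{\mu U}b\sum_{i\ge2}N_{k,i}\bm e_i,\qquad
h_k=\frac{N_k}b\frac{Gv_k}D-\left(1-\frac{N_k}b\right)\left(1-\frac{v_k}D\right).
\end{align*}
Since $\oa\bar G/D\le\oa\mu=2\delta(1-c)<1$, the number $v_{k+1}$ is a convex combination of $v_k$, $0$, and $D$. Thus $v_k\in[0,D]$ and $|h_k|\le\bar G$ for all $k$.

\paragraph{Step 2: Example $1$ forces short steps.}
Put
\begin{align*}
\eta=c-\frac12,\qquad R=\frac{\bar G}{\sqrt\eta},\qquad Q=\frac R\mu+\oa R,\qquad P=\frac{\ua\mu U}b,
\end{align*}
and choose $U$ so that $\eta^mP>2Q$. Call step $k$ {\em short} if $\alpha_kL_{B_k}\le1-\eta$, and {\em long} otherwise. The Armijo condition implies
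\begin{align*}
\alpha_kL_{B_k}\|\bm g_k\|^2\le(1-2\eta)\left(\|\bm g_k\|^2+h_k^2\right).
\end{align*}
Hence $\|\bm g_k\|\le R$ at every long step.

Let $x_{k,i}=u_{k,i}+Q$. We claim that $x_{k,i}\ge0$ and
\begin{align}\label{x}
x_{k+1,i}\ge PN_{k,i}+\eta x_{k,i}\one[\text{step $k$ is short}]
\end{align}
for all $k$. Initially $x_{0,i}=Q$, and (\ref{x}) preserves nonnegativity. At a short step,
\begin{align*}
x_{k+1,i}=(1-\alpha_kL_{B_k})x_{k,i}+\alpha_kL_{B_k}Q+\frac{\alpha_k\mu U}bN_{k,i},
\end{align*}
which gives (\ref{x}). At a long step, the bounds $|g_{k,i}|\le R$ and $\mu\le L_{B_k}\le L\le1/\ua$ give $u_{k,i}\ge PN_{k,i}-R/\mu$. The step changes this coordinate by at most $\oa R$, so (\ref{x}) holds again.

If $N_{k,i}=0$ and $x_{k,i}>2Q$, then $g_{k,i}>\mu Q\ge R$, so step $k$ is short. Suppose now that an index $i\ge2$ is absent from $B_k$ and last occurred in $B_{k-j}$, where $1\le j\le m$. Then $x_{k-j+1,i}\ge P$. By (\ref{x}) and $\eta^mP>2Q$, induction shows that steps $k-j+1,\ldots,k$ are all short.

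For $k\ge m$, let $A_k$ be the event that some $i\ge2$ is absent from all of $B_{k-m},\ldots,B_{k-1}$. Then $\mathrm P(A_k)\le np^m$. Since $b<n$, a batch containing $1$ omits some $i\ge2$. Outside $A_k$, its step is therefore short. By (\ref{LB}),
\begin{align}\label{pull}
\frac{\alpha_kN_k}b\le\frac1L\one[N_k\ge1]+\oa\one[A_k].
\end{align}

\paragraph{Step 3: The coordinate $v$ drifts upward.}
Take $m$ with $\rho^m\ge\kappa$, and interpret division by zero as $+\infty$. By (\ref{lower}) and (\ref{LB}), $\alpha_k\ge\min\{\oa,\rho\alpha_{k-1},b\ua/(2N_k)\}$. Iterating this $m$ times and using $\rho^m\alpha_{k-m}\ge\oa$, we obtain, for $k\ge m$,
\begin{align*}
\alpha_k\ge\hat\alpha_k:=\min\left\{\oa,\ \min_{0\le j<m}\frac{b\ua\rho^j}{2N_{k-j}}\right\}.
\end{align*}

For $1\le j<m$, let $E_j$ be the event that
\begin{align*}
N_k=\cdots=N_{k-j+1}=0,\qquad N_{k-j}=1,\qquad N_{k-j-l}\le3\rho^l\quad(1\le l<m-j).
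\end{align*}
These events are disjoint. By Markov's inequality, the last requirement fails with probability at most
\begin{align*}
\sum_{l\ge1}\frac{b/n}{3\rho^l}=\frac{b/n}{3(\rho-1)}\le\frac1{3\log\gamma}<\frac12.
\end{align*}
Since $b<n$, we also have $p\ge1/e$ and $\mathrm P(N_{k-j}=1)\ge b/(en)$. Independence gives $\mathrm P(E_j)\ge\frac1{15}\frac bnp^{j-1}$. On $E_j$, we have $\hat\alpha_k\ge\frac{b\ua}6\min\{\rho^j,\kappa/b\}$. Summing over $j$ shows that, for all sufficiently large $m$,
\begin{align}\label{push}
\E\left[\hat\alpha_k\one[N_k=0]\right]\ge\frac{b\ua\Gamma'}{100}.
\end{align}
Fix such an $m$ that also satisfies $G\oa np^m<b\ua\Gamma'/200$.

If $k\ge m$ and $v_k\le D/2$, the formula for $h_k$ and (\ref{pull}) give
\begin{align*}
v_{k+1}-v_k\ge X_k:=\frac12\left(\hat\alpha_k\one[N_k=0]-\frac GL\one[N_k\ge1]-G\oa\one[A_k]\right).
\end{align*}
The choice of $G$ gives $\frac GL\mathrm P(N_k\ge1)\le Gb/(Ln)=b\ua\Gamma'/200$. Hence (\ref{push}) implies $\E X_k>0$.

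\paragraph{Step 4: The escape time is exponential.}
The variable $X_k$ is a fixed bounded function of $B_{k-m},\ldots,B_k$ and does not depend on $D$. A sum of $l$ consecutive terms splits, by residue modulo $m+1$, into sums of independent terms with positive mean. By Hoeffding's inequality, the whole sum is nonpositive with probability at most $Ce^{-a'l}$, where $C,a'>0$ do not depend on $D$.

Suppose that $v_k<D/4$ for some $k\le K$. Let $r-1$ be the last time before $k$ at which $v>D/2$. Each step changes $v$ by at most $\oa\bar G$. For large $D$, it follows that
\begin{align*}
r\ge m,\qquad k-r\ge\frac D{5\oa\bar G},\qquad\sum_{l=r}^{k-1}X_l\le v_k-v_r<0.
\end{align*}
A union bound over $(r,k)$ bounds the probability by $CK^2\exp(-a'D/(5\oa\bar G))$. For $K=\lfloor e^{aD}\rfloor$, with $a>0$ small and $D$ large, this is at most $e^{-aD}$.

Outside this event, every convex combination of $\bt_0,\ldots,\bt_K$ has $v\ge D/4$. Its loss is at least $GD/(32n)$, which by (\ref{fstar}) is at least $\delta(1-c)\Gamma'f^\star/3200$. \qed

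\subsection{Proof of Theorem \ref{thm:4}}\label{a5}
(i) We use a logarithmic Lyapunov function, in the manner of \citet{lamperti1960}. Put $Y_k=1+\|\bt_k-\bt^\star\|^2$, and choose $i_k$ maximizing $f_i(\bt_k)$. Given the past, $i_k\in B_k$ has probability $1-p$. Let $T_1<T_2<\cdots$ be the times at which this occurs, and let $\mathcal G_m$ be the history up to and including $B_{T_m}$. The gap $J=T_{m+1}-T_m$ is geometric and independent of $\mathcal G_m$.

Every batch satisfies $f_B(\bt^\star)\le nf^\star$, and at $k=T_m$ we have $f_{B_k}(\bt_k)\ge f(\bt_k)/b$. A coercive convex function grows at least linearly. By Lemma \ref{lem:2}(i), there are therefore constants $a,\bar Y>0$ such that, with $Y=Y_{T_m}$ and $\alpha=\alpha_{T_m}$,
\begin{align*}
1\le Y_{T_m+1}\le Y-a\alpha\sqrt Y\qquad\text{if }Y\ge\bar Y.
\end{align*}
In that case $A:=a\alpha/\sqrt Y\le1$. Since $\alpha_{T_m+j}\le\rho^j\alpha$, the same lemma gives
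\begin{align*}
\frac{Y_{T_{m+1}}}Y\le1-A+\frac{\alpha X}Y,\qquad X:=2nf^\star\sum_{1\le j<J}\rho^j.
\end{align*}

The hypothesis $\gamma<e_n^2$ means $\beta>\frac12$. Choose $s\in(\frac12,\min\{\beta,1\})$. Then $p\rho^s<1$, so $\E X^s<\infty$. For $z\ge0$,
\begin{align*}
\log(1-A+z)\le-A+3z^s.
\end{align*}
Indeed, for $z\le1$ the left side is at most $-A+z$. For $z>1$ it is at most $\log(1+z)\le z^s/s\le2z^s$, and $A\le z^s$. Consequently,
\begin{align*}
\E[\log Y_{T_{m+1}}-\log Y\mid\mathcal G_m]\le-\frac{a\alpha}{\sqrt Y}+\frac{3\alpha^s\E X^s}{Y^s}\le-\frac{a\ua}{2\sqrt Y}.
\end{align*}
The last inequality holds for $Y\ge\bar Y$ after enlarging $\bar Y$, because $\alpha\ge\ua$ and $\frac12<s<1$.

Start at any index $m$ and stop when $Y_{T_m}<\bar Y$. The stopped sequence $\log Y_{T_m}$ is a nonnegative supermartingale. It therefore converges to a finite limit, and the drift bound shows that the sum of $Y_{T_m}^{-1/2}$ before stopping is almost surely finite. These two facts are incompatible on the event that the sequence never stops. Hence $Y_{T_m}<\bar Y$ infinitely often, almost surely.

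\medskip
(ii) Here $\beta<\frac12$. Choose $\omega\in(0,1]$ with $\beta(2+\omega)<1$.

\paragraph{Step 1: The instance.}
Choose $g_0>\frac12$ slightly smaller than $\sqrt{c/(1+c)}$, and then $\ell\in(0,1)$, so that
\begin{align}\label{g0}
c(1-g_0^2)<g_0,\qquad(g_0+\ell)^2\le c\left(1-(g_0+\ell)^2\right).
\end{align}
Put
\begin{align*}
\eta=\left(\delta-\frac12\right)\left(g_0-\frac12\right)\ell,\qquad
H=\frac3{g_0-c(1-g_0^2)}\ge3,\qquad G=\sqrt{\frac c{1-c}}.
\end{align*}
Let $\phi$ and $h$ be the even functions that vanish at $0$ and have derivatives
\begin{align*}
\phi'(x)=\min\{x/\eta,\ g_0+x,\ 1\},\qquad h'(x)=\min\{x,1\}\qquad(x\ge0).
\end{align*}
Let $\psi(v)=v^{-\omega}$ for $v\ge1$ and $\psi(v)=1+\omega(1-v)$ for $v<1$. Define
\begin{align*}
f_1(u,v)=\phi(u)+Gh(v),\qquad f_i(u,v)=\psi(v)\quad(i\ge2).
\end{align*}
These functions are smooth and convex with infimum zero, and $f$ is coercive. Start with $u_0=1$, $t_0=2$, and a large $v_0$.

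\paragraph{Step 2: Steps on example $1$ remain bounded.}
We show that there is a constant $V$ such that every step taken from $v\ge V$ preserves the conditions
\begin{align}\label{inv}
\eta\le|u|\le H,\qquad t\ge\delta\ell,\qquad t\phi'(|u|)\ge|u|+\eta,
\end{align}
where $t$ is the trial rate. They hold initially.

A step on $i\ge2$ leaves $u$ unchanged and increases $v$. Since $\psi''\le2v^{-2-\omega}$ on $[v,\infty)$, its learning rate satisfies
\begin{align}\label{ordinary}
\alpha\ge\min\{t,\ \delta(1-c)v^{2+\omega}\}.
\end{align}
For large $V$, both entries of this minimum satisfy the lower bounds on $t$ in (\ref{inv}). So does the next trial rate $\rho\alpha$.

Consider a step on example $1$. Write $x=|u|$ and $g=\phi'(x)\in[g_0,1]$. Since $h$ is convex and $(1-c)G^2=c$, the Armijo condition implies
\begin{align}\label{test}
\phi(x-\alpha g)-\phi(x)\le c\alpha(1-g^2).
\end{align}
It is equivalent to (\ref{test}) if $v-\alpha G\ge1$. Let $x'=|x-\alpha g|$ for the accepted $\alpha$.

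If $x\ge1$, then $g=1$, and (\ref{test}) gives $x'\le x$ and $\alpha\le2H$. If $x<1$, the inequalities $\phi(y)\ge|y|-1$ and $\phi(x)\le1$ give $\alpha(g-c(1-g^2))\le3$. Hence $\alpha\le H$ and $x'\le H$. In both cases, $x'\le H$ and $v$ decreases by at most $C:=2HG$.

Next, every $\alpha$ with $\alpha g\le\max\{2x,\ell\}$ satisfies (\ref{test}). This is immediate if $\alpha g\le2x$. Otherwise $x$ and $\alpha g$ are both at most $\ell$, so the left side is at most $\alpha(g_0+\ell)^2$, and (\ref{g0}) applies. For $V\ge1+2HG/g_0$, all these rates pass the Armijo test.

It follows that, if the search backtracks, then $\alpha g>\delta\max\{2x,\ell\}$. This gives $\alpha\ge\delta\ell$ and $\alpha g-x\ge(\delta-\frac12)\ell\ge\eta$. If the search does not backtrack, (\ref{inv}) gives $\alpha\ge\delta\ell$ and $\alpha g-x\ge\eta$ directly. Thus $x'=\alpha g-x\ge\eta$ in both cases.

It remains to check the last condition in (\ref{inv}). If $x'\ge x$, then $\alpha\phi'(x')-x'\ge\alpha g-x'=x\ge\eta$. If $x'<x$, then $x'\le\alpha/2$, so $\alpha\phi'(x')-x'\ge\delta\ell(g_0-\frac12)\ge\eta$. Since the next trial rate exceeds $\alpha$, all of (\ref{inv}) is preserved.

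\paragraph{Step 3: Long runs without example $1$ drive $v$ to infinity.}
Consider a stage that starts with (\ref{inv}) and $v=R\ge2V$. Declare it successful as soon as $v\ge2R$, and unsuccessful if this does not happen within $\lfloor R/(2C)\rfloor$ steps. By Step 2, both (\ref{inv}) and $v\ge R/2$ hold throughout the stage. Below, $c_1,\ldots,c_4>0$ do not depend on $R$.

Put $j_1=\lceil\log_\rho(R^{2+\omega}/(\delta\ell))\rceil$. By (\ref{ordinary}), after $j_1$ consecutive steps without example $1$, each further step of that run has $\alpha\ge\delta(1-c)(R/2)^{2+\omega}$. While $v<2R$, such a step increases $v$ by at least $\alpha\omega(2R)^{-1-\omega}\ge c_1R$. Any block of $j=j_1+\lceil2/c_1\rceil$ steps without example $1$ therefore makes the stage successful.

Since $p=\rho^{-\beta}$, a given block has this property with probability $p^j\ge c_2R^{-\beta(2+\omega)}$. For large $R$, the allotted steps contain at least $c_3R/\log R$ disjoint blocks. The conditional probability that the stage is unsuccessful is thus at most
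\begin{align*}
\exp\left(-\frac{c_4R^{1-\beta(2+\omega)}}{\log R}\right)\le\frac1R
\end{align*}
for all sufficiently large $R$.

Start a new stage after each success. Stage $m\ge0$ then starts with $R\ge2^mv_0$, so all stages succeed with probability at least $1-2/v_0$. On that event, $v_k\to\infty$ and hence $f(\bt_k)\to\infty$. \qed

\end{document}
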